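# Universality of Maximal Causal Entropy and Misspecification in Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse reinforcement learning (IRL) relies on a behavioural model, and that model will always be misspecified. The maximal causal entropy (MCE) model is known to tolerate only one kind of error exactly, namely a wrong temperature. We show that over long horizons, a very large class of misspecifications reduces to this one.

Call a demonstrator *undominated* if it cannot do better without moving further from its default behaviour, in the sense of Blackwell's order. This covers arbitrary divergence penalties on trajectories, continuous risk attitudes such as prospect theory, and non-exponential discounting. In deterministic environments it also covers satisficing and best-of-$N$ search. We prove that in any finite ergodic environment, one long demonstration from such an agent reveals its ordering of policies, unless the demonstration is nearly optimal or barely better than the default. If the agent is impatient, the default may be unknown too.

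We also show that, at intermediate levels of effort, the return an agent wastes is equivalent to its relative entropy from the MCE family, up to constant factors and $O(\log H)$ for horizon $H$. Agents that waste nothing then give reward error $O(\sqrt{\log H/H})$. Up to the logarithm, this is the rate for a correctly specified model.

## 1 Introduction

This section motivates our question, relates it to the literature, and summarises our results.

### 1.1 Background and Context

To infer a reward function from behaviour, an IRL algorithm must assume how the one produces the other. Skalse and Abate (2024a) determined which errors in this assumption the standard models can survive. For the MCE model (Ziebart, 2010), the learnt reward is guaranteed to order policies correctly only if the demonstrator is itself an MCE agent, possibly at another temperature. They also showed that arbitrarily small misspecification can cause large errors. They ask for results on much wider classes of behaviour, including hyperbolic discounting and prospect theory, and for results on finite data.

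Some assumption about rationality is unavoidable (Armstrong and Mindermann, 2018). The question is whether it must be as specific as a formula for the demonstrator's policy. We show that a qualitative assumption suffices: *the demonstrator does not waste effort*. We need not know how it measures effort or how much it spends.

There is no conflict with the negative results, which concern exact recovery or the worst case over all rewards. We fix an arbitrary non-trivial reward and let the horizon grow.

### 1.2 Related Work

Existing guarantees for reward recovery typically assume a known regulariser (Cao et al., 2021; Schlaginhaufen and Kamgarpour, 2024), or a model that is already close to the truth (Hong et al., 2023). Bounds on suboptimality alone give feasible sets of rewards (Kim et al., 2026). Shah et al. (2019) study empirically whether the planner can be learnt. Skalse and Abate (2024b) study ambiguity under non-exponential discounting, and Lazzati and Metelli (2025) learn a risk attitude when the reward is known.

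The closest mathematical precedents lie outside IRL. Conditioning a Markov chain on an additive functional produces an exponential tilt (Csiszár et al., 1987). Physical states from which no work can be extracted, even from many copies, are Gibbs states (Pusz and Woronowicz, 1978; Lenard, 1978). Yang et al. (2024) prove that best-of-$N$ sampling approaches KL-regularised optimisation for memoryless models. Gottwald and Braun (2019) use majorisation to order the effort of decision makers, as we do.

The deterministic case of our limit theorem is in this tradition. Stochastic environments require new arguments, because an agent cannot rearrange trajectories that are partly decided by chance, and because it can adapt its effort to its luck. Our proofs use the self-adjusting control of Jasin (2014) and a standard Hellinger exponential inequality (see Zhang, 2006). Reading a reward from two policies of one agent goes back at least to Jacq et al. (2019).

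### 1.3 Contributions and Structure of This Article

Section 2 fixes notation, and Section 3 defines our demonstrators and learners. Section 4 gives the general recovery theorem. Section 5 gives a necessary and sufficient condition for closeness to the MCE family, together with error rates and lower bounds. Section 6 discusses the results. Proofs are in Appendix A.

## 2 Technical Background

Here we describe the environment, the reward metric, and the MCE model.

### 2.1 Reinforcement Learning

We fix finite sets of states and actions, a transition function $\tau$, an initial distribution $\mu_0$, and a reward $R(s,a,s')$. The available actions may depend on the state. A *demonstration* consists of $H$ transitions $X_t=(S_t,A_t,S_{t+1})$. Its return is
$$G=\sum_{t<H}w_tR(X_t),\qquad 1\ge w_0\ge\dots\ge w_{H-1}\ge\underline w,$$
where $\underline w>0$ is fixed. The *discount sequence* $w$ is otherwise arbitrary. It may be constant, or exponential or hyperbolic with effective horizon of order $H$.

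A policy $\pi$ may depend on the whole history. We write $P^\pi$ for the law of its demonstrations, $J(\pi)=\mathbb E^\pi G$, and $J^\star=\max_\pi J(\pi)$. A random initial choice among policies is equivalent to a single policy.

The *default* $\pi_0$ is a stationary policy that gives every action positive probability. Its law and expectation are denoted $P_0$ and $\mathbb E_0$. We assume that its chain on states is irreducible and aperiodic. The default may be uniform, or it may encode habits and biases that depend on $R$ in any way.

### 2.2 Comparing Reward Functions

For $\gamma\in(0,1]$, let $\mathcal T_\gamma$ be the span of:

- the constant rewards;
- the potential shaping terms $\gamma\Phi(s')-\Phi(s)$;
- the $S'$-redistribution terms, which have mean zero under $\tau(s,a)$ for all $s,a$.

Let $\mathrm{pr}_\gamma$ be the orthogonal projection onto $\mathcal T_\gamma^\perp$, and set
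$$d_\gamma(R_1,R_2)=\frac12\left\|\frac{\mathrm{pr}_\gamma R_1}{\|\mathrm{pr}_\gamma R_1\|}-\frac{\mathrm{pr}_\gamma R_2}{\|\mathrm{pr}_\gamma R_2\|}\right\|,$$
with the Euclidean norm and $0/0=0$. For $\gamma<1$ this is the standard STARC metric of Skalse and Abate (2024a), which bounds worst-case regret from above and below. The case $\gamma=1$ is its average-reward version. We assume throughout that $R$ is *non-trivial*, meaning $R\notin\mathcal T_1$.

### 2.3 Maximal Causal Entropy

For an inverse temperature $b$, the average-reward soft Bellman equation is
$$\Lambda(b)+v_b(s)=\log\sum_a\pi_0(a|s)e^{q_b(s,a)},\qquad q_b(s,a)=\mathbb E_{S'\sim\tau(s,a)}[bR(s,a,S')+v_b(S')].\tag{1}$$
The *MCE policy* is $\pi_b=\pi_0e^{\lambda_b}$, where $\lambda_b(s,a)=q_b(s,a)-v_b(s)-\Lambda(b)$. Let $\omega_b$ be its stationary law on transitions. Then $\kappa(b)=\omega_b\lambda_b$ is its relative entropy per step from the default. We write $P^\beta$ for the law obtained by following $\pi_{\beta w_t}$ at time $t$.

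## 3 New Definitions and Formalisms

We now state our assumption about the demonstrator, and the learning algorithms that we analyse.

### 3.1 Undominated Demonstrators

Let $L^\pi=dP^\pi/dP_0$. We call $\ell^\pi=\log L^\pi$ the *realised effort* of $\pi$.

**Definition 1.** A policy $\sigma$ *takes no more effort* than $\pi$, written $\sigma\preceq\pi$, if $\mathbb E_0f(L^\sigma)\le\mathbb E_0f(L^\pi)$ for every convex $f:[0,\infty)\to\mathbb R$.

Thus $\sigma\preceq\pi$ only when all $f$-divergences agree that $\sigma$ is no further from the default. This is the order of Blackwell (1953).

**Definition 2.** A *valuation* $\mathcal V$ is a weakly continuous real function on the probability laws on $[-\|R\|_\infty,\|R\|_\infty]$ that is strictly increasing under first-order stochastic dominance. Write $\mathcal V(\pi)$ for its value at the law of $G/H$ under $P^\pi$. A policy $\pi$ is *$\eta$-undominated* if $\mathcal V(\sigma)\le\mathcal V(\pi)+\eta$ for all $\sigma\preceq\pi$. Its *waste* is
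$$W(\pi)=\sup_{\sigma\preceq\pi}J(\sigma)-J(\pi).$$

Expected utility and cumulative prospect theory are valuations, for any continuous and strictly increasing utility and weighting functions. For the mean, $\pi$ is $\eta$-undominated exactly when $W(\pi)\le\eta H$. An undominated policy may be far from optimal.

**Proposition 3.** *A policy $\pi$ is $0$-undominated in each of the following cases.*

1. *It maximises $\mathcal V(\pi)-\mathrm{Cost}(\pi)$ with finite value, where $\mathrm{Cost}$ is any extended-real function that is non-decreasing under $\preceq$.*
2. *Both $\tau$ and $\mu_0$ are deterministic, and $L^\pi$ is a non-decreasing function of $G$.*

The first case includes penalties and budgets for all $f$-divergences and Rényi divergences. The second includes satisficers, quantilisers (Taylor, 2016), and best-of-$N$ search.

### 3.2 Learning Algorithms

For stationary policies $p,p'$, regard $\rho=\log(p/p')$ as a reward, and let
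$$\Psi(p,p')=\frac{\rho}{1+\|\rho\|^2}.$$
At $b=1$, the MCE policy of the reward $\log(p/\pi_0)$ is $p$. So if $p$ is an empirical policy, then $\Psi(p,\pi_0)$ is a positive multiple of a maximum likelihood MCE estimate.

**Definition 4.** Split the demonstration into $n$ consecutive blocks of length $m=\lfloor H/n\rfloor$, with empirical policies $\hat\pi_0,\dots,\hat\pi_{n-1}$. Any term below that uses a block with an unvisited state-action pair is set to zero.

1. The *block learner* uses $n=\lfloor\sqrt H\rfloor$ and returns $\hat R=\frac1n\sum_j\Psi(\hat\pi_j,\pi_0)$.
2. The *standard learner* does the same with $n=1$. We use it only when $w$ is constant.
3. The *contrast learner* uses $n=\lfloor\sqrt H\rfloor$ and returns $\hat R=\frac1n\sum_{j<n/4}\Psi(\hat\pi_j,\hat\pi_{n-1-j})$. We use it only when the demonstrator is *impatient*, meaning $w_{\lfloor H/3\rfloor}-w_{\lfloor2H/3\rfloor}\ge\underline w$.

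All our results hold for each of these learners. None of them uses $\tau$, $w$, the valuation, or the cost of effort. The contrast learner does not use $\pi_0$ either.

## 4 Misspecification Over Long Horizons

This section gives our most general result, and a consequence for transfer.

### 4.1 Universality

**Theorem 5.** *For every valuation $\mathcal V$ and every $\epsilon>0$, there are $\eta>0$ and $H_0$ with the following property. For all $H\ge H_0$, all discount sequences, all $\gamma\in[1-\eta,1]$, and all $\eta$-undominated policies $\pi$,*
$$P^\pi\Big(J(\pi_0)+\epsilon H\le G\le J^\star-\epsilon H\ \text{ and }\ d_\gamma(\hat R,R)>\epsilon\Big)\le\epsilon.$$

With high probability, then, a demonstration is barely better than the default, or nearly optimal, or reveals the policy ordering. The first two exceptions are necessary. The default is undominated for every reward, and optimal behaviour does not generally determine the policy ordering (Skalse and Abate, 2024a).

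The bound is uniform over all costs of effort. For the contrast learner, the theorem also separates preferences from arbitrary Markovian biases, with the correct sign. An impatient agent tries harder early on, and the resulting change in its behaviour points along the reward.

### 4.2 Transfer Learning

Theorem 5 leaves the usual ambiguity due to $S'$-redistribution. This disappears when demonstrations are *selected* for their realised return, as in a curated dataset.

**Corollary 6.** *Let $\mu_0$ be deterministic, and let demonstrations have law proportional to $h(G)P_0$, for any non-decreasing $h\ge0$. Regard each possible pair $(a,s')$ as an action, with default probability $\pi_0(a|s)\tau(s'|s,a)$. Then the conclusion of Theorem 5 holds, with $J^\star$ the largest possible return, and with $d_\gamma$ computed on possible transitions modulo constants and potential shaping alone.*

Neither remaining transformation depends on the transition probabilities. The learnt reward can therefore be used under other dynamics with the same possible transitions.

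## 5 Quantifying Misspecification

We next determine how close a demonstrator is to the MCE family, and how quickly its reward is learnt.

### 5.1 Necessary and Sufficient Conditions

Fix any interval $B=[\beta_0,\beta_1]$ with $0<\beta_0<\beta_1<\infty$. From now on, $c$ and $C$ denote positive constants that may depend on the environment, $\pi_0$, $R$, $\underline w$ and $B$. They never depend on $H$, $w$ or the demonstrator. We take $H$ larger than such a constant.

**Definition 7.** Let $\bar P$ be the uniform mixture of $P^\beta$ over a grid of $H$ equally spaced points spanning $B$. Let $K(\beta)=\sum_{t<H}\kappa(\beta w_t)$ and $I=[K(\beta_0),K(\beta_1)]$. Define
$$D(\pi)=\mathrm{KL}(P^\pi\,\|\,\bar P),\qquad \Xi(\pi)=\mathbb E^\pi\,\mathrm{dist}(\ell^\pi,I).$$

Here $D$ measures all misspecification other than that of the temperature. The term $\Xi$ measures how far effort falls outside the range covered by $B$. It plays the role of the two exceptions in Theorem 5.

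**Theorem 8.** *For every policy $\pi$,*
$$c\,D(\pi)-C\big(\log H+\Xi(\pi)\big)\ \le\ W(\pi)\ \le\ C\big(D(\pi)+\log H\big).$$

When $\Xi=O(\log H)$, a demonstrator thus has logarithmic waste if and only if it is within $O(\log H)$ of the MCE family in relative entropy. This is the divergence of the *whole demonstration*, and it is of the same order as the cost of not knowing one real parameter.

### 5.2 Rates

**Theorem 9.** *For every policy $\pi$ and every $\gamma\in(0,1]$,*
$$\mathbb E^\pi d_\gamma(\hat R,R)^2\le C\left(\frac{D(\pi)+1}{H}+(1-\gamma)^2\right).$$
*Consequently,*
$$\mathbb E^\pi d_\gamma(\hat R,R)^2\le C\left(\frac{W(\pi)+\Xi(\pi)+\log H}{H}+(1-\gamma)^2\right).$$

For familiar demonstrators, we can bound $D$ directly.

**Proposition 10.** *In each case below, $D(\pi)\le C\log H$, and hence $\mathbb E^\pi d_1(\hat R,R)^2\le C\log H/H$.*

1. *The policy maximises $\mathbb E^\pi[G-\psi(\ell^\pi)]$. Here $\psi:\mathbb R\to\mathbb R\cup\{\infty\}$ is non-decreasing and finite somewhere on $I$, $\psi(x)-x/\beta_0$ is non-increasing for $x\le\min I$, and $\psi(x)-x/\beta_1$ is non-decreasing for $x\ge\max I$.*
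2. *The policy maximises $J(\pi)-D_\alpha(P^\pi\|P_0)/\beta$, where $\beta\in B$ and $D_\alpha$ is the Rényi divergence of any order $\alpha\in[1,\infty]$.*
3. *Both $\tau$ and $\mu_0$ are deterministic, and the policy follows the best of $N$ independent default trajectories, with $\log N\in I$.*

The first case allows any non-decreasing cost on $I$. It includes hard caps on $L^\pi$ and suitably scaled $\chi^2$ penalties.

These rates cannot be substantially improved.

**Proposition 11.** *Suppose that $\mathcal T_1$ has codimension at least two, and let $C\le\eta\le H$. There is a reward $R'$ with $d_1(R,R')\ge c\sqrt{\eta/H}$, and a single policy with $W,\Xi\le\eta$ under both rewards. Moreover, even for MCE demonstrators of known temperature, every learner that sees one demonstration has expected squared error at least $c/H$ for some reward near $R$.*

The dependence on waste is therefore optimal even with unlimited data.

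## 6 Discussion

We close with the implications of these results and the questions they leave open.

### 6.1 Impact and Significance

The MCE model is commonly justified by assuming an entropy bonus or a particular noise distribution. Our results derive it from an assumption that mentions neither. Its tolerance of a wrong temperature looks narrow, but it suffices for every undominated demonstrator of intermediate competence as the horizon grows.

Theorem 8 also identifies what should be measured when the model is in doubt. At intermediate effort, distance from the MCE family is governed by how much better the demonstrator could have done with the same effort.

### 6.2 Limitations and Further Work

Our constants depend on the environment, and we have not estimated their growth with its size. The demonstrator must use effort well under the true dynamics, although its default may reflect false beliefs. It evaluates returns from the initial time, and it does not discount effort. The contrast learner relies on this last property.

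Valuations are continuous functions of the law of average reward, which excludes exponential sensitivity to rare outcomes. Noise added separately at each step, as in $\epsilon$-greedy behaviour, can produce waste linear in $H$. Theorem 9 then gives a bound that does not vanish. Extensions to tail-sensitive agents, and to agents that replan at every step, remain open.

## Appendix A: Proofs

We first define a frontier between effort and return. We show that the shortfall from this frontier is equivalent to $D$, and that the frontier can be approached without extra effort. We then analyse the learners. Superscripts $\pi$ are omitted where the policy is clear.

### A.1 Properties of the MCE Family

**Lemma 12.** *Fix a state $s_*$. Equation (1) has a unique solution with $v_b(s_*)=0$, and it is smooth jointly in $b$ and $R$. With $z_b(s,a,s')=bR(s,a,s')+v_b(s')-q_b(s,a)$, which has mean zero given $(s,a)$,*
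$$\lambda_b(s,a)=bR(s,a,s')+v_b(s')-v_b(s)-\Lambda(b)-z_b(s,a,s').\tag{2}$$
*Moreover, $\Lambda'(b)=\omega_bR$, $\Lambda''(b)>0$, and $\kappa(b)=b\Lambda'(b)-\Lambda(b)$.*

*Proof.* Let $\mathcal B(v)$ denote the right-hand side of (1) as a function of $v$. It is monotone and commutes with adding constants. Gaubert and Gunawardena (2004) show that for any such map, $\mathcal B(v)=\Lambda+v$ has a solution if a certain graph is strongly connected. That graph has an edge $s\to s'$ when $\mathcal B(u\mathbf 1_{s'})(s)\to\infty$ as $u\to\infty$. Here it is the graph of the default chain, so a solution exists.

Every Jacobian of $\mathcal B$ is a stochastic matrix with this same graph. By integrating along a segment, the difference $(\Lambda,v)$ of two solutions satisfies $\Lambda+v=Pv$ for an irreducible stochastic $P$. Averaging under its stationary law gives $\Lambda=0$, so $v$ is constant and hence zero. The same argument shows that the linearised equation is non-singular. The implicit function theorem now gives smoothness.

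Equation (2) holds by definition. Differentiating $\sum_a\pi_b(a|s)=1$ once and twice gives $\omega_b\dot\lambda_b=0$ and $\omega_b\ddot\lambda_b=-\omega_b\dot\lambda_b^2$. Differentiating (2) and averaging under $\omega_b$ then gives $\Lambda'=\omega_bR$ and $\Lambda''=\omega_b\dot\lambda_b^2$. If $\Lambda''(b)=0$, then $\dot\lambda_b=0$ everywhere, and the derivative of (2) puts $R$ in $\mathcal T_1$. Finally, averaging (2) gives the formula for $\kappa$. ∎

In particular, $\mathrm{pr}_1\lambda_b=b\,\mathrm{pr}_1R$. Also $\kappa(0)=0$, and $\kappa'(b)=b\Lambda''(b)>0$ for $b>0$.

Let $g_b$ be a smooth family of functions on transitions. Solving the Poisson equation for $\pi_b$ gives a smooth $\phi_b$ such that
$$y_b=g_b-\omega_bg_b+\phi_b(s')-\phi_b(s)$$
has mean zero given $s$ under $\pi_b$. If $b_t$ stays in a compact set, then over any time interval,
$$\sum_tg_{b_t}(X_t)=\sum_t\omega_{b_t}g_{b_t}+\sum_ty_{b_t}(X_t)+O\Big(1+\sum_t|b_{t+1}-b_t|\Big).\tag{3}$$
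If $b_t$ is determined by the past and $A_t\sim\pi_{b_t}$, the terms $y_{b_t}(X_t)$ are bounded martingale differences.

### A.2 The Frontier

Let $\Gamma(\beta)=\sum_t\Lambda(\beta w_t)$. Then $K=\beta\Gamma'-\Gamma$, and $cH\le K'\le CH$ on $B$. Define the *frontier* and the *shortfall* by
$$F(x)=\min_{\beta\in B}\frac{x+\Gamma(\beta)}{\beta},\qquad \Delta(\pi)=\mathbb E^\pi F(\ell^\pi)-J(\pi).$$
The derivative of the fraction in $\beta$ is $(K(\beta)-x)/\beta^2$. So the minimiser $\beta(x)$ is $K^{-1}(x)$ for $x\in I$, and the corresponding endpoint of $B$ otherwise. We have $F'(x)=1/\beta(x)$ and $F(K(\beta))=\Gamma'(\beta)$.

Put
$$Y^\beta=\log\frac{dP^\pi}{dP^\beta},\qquad M^\beta=\frac1\beta\sum_tz_{\beta w_t}(X_t).$$
Both are $CH$-Lipschitz in $\beta$. Under every policy, $M^\beta$ is a sum of bounded martingale differences. Summing (2), and using that $w$ is monotone, gives
$$\frac{\ell+\Gamma(\beta)}{\beta}-G=\frac{Y^\beta}{\beta}-M^\beta+O(1).\tag{4}$$
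Taking expectations,
$$\beta J(\pi)=\mathbb E^\pi\ell+\Gamma(\beta)-\mathrm{KL}(P^\pi\|P^\beta)+O(1).\tag{5}$$

The martingale $M^\beta$ represents luck, and has size $\sqrt H$. The next lemma shows that adapting the temperature to it gains only $O(\log H)$ in expectation.

**Lemma 13.** *For every policy $\pi$,*
$$cD(\pi)-C\log H\le\Delta(\pi)\le CD(\pi)+C\log H,\tag{6}$$
$$\mathbb E\sup_{\beta\in B}|M^\beta|+\mathbb E(G-F(\ell))^+\le C\sqrt{H\log H}.\tag{7}$$

*Proof.* Choose $k$ so that every state can be reached from every state in exactly $k-1$ steps. Divide time into segments of length $k$, leaving fewer than $k$ steps over. Given the history before segment $j$, let $p_j$ and $p_j^\beta$ be the laws of that segment under $P^\pi$ and $P^\beta$. Let $\mathsf h(p,q)=(1-\sum\sqrt{pq})^{1/2}$ be the Hellinger metric.

At the last step $t$ of a segment, each state has probability at least $c$ under $p_j^\beta$. Since total variation is at most $\sqrt2\,\mathsf h$, it follows that
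$$\|\pi_{\beta w_t}-\pi_{\beta'w_t}\|\le C\,\mathsf h(p_j^\beta,p_j^{\beta'}).$$
These action probabilities are bounded below, and $\mathrm{pr}_1\lambda_b=b\,\mathrm{pr}_1R$. Hence $|\beta-\beta'|\le C\,\mathsf h(p_j^\beta,p_j^{\beta'})$. Let $\hat\beta_j\in B$ minimise $\mathsf h(p_j,p_j^\beta)$. It is determined before segment $j$, and the triangle inequality gives
$$|\beta-\hat\beta_j|\le C\,\mathsf h(p_j,p_j^\beta)\qquad\text{for all }\beta\in B.$$

Define $\hat M$ like $M^\beta$, using $\hat\beta_j$ in segment $j$ and $\beta_0$ in the leftover steps. Then $\mathbb E\hat M=0$. Let $U^\beta=\sum_j\mathsf h(p_j,p_j^\beta)^2$. The conditional mean of $\sqrt{p_j^\beta/p_j}$ is $1-\mathsf h^2\le e^{-\mathsf h^2}$, so
$$\mathbb E\exp(U^\beta-Y^\beta/2)\le1.$$
The increments of $M^\beta-\hat M$ in segment $j$ are bounded by $C\,\mathsf h(p_j,p_j^\beta)$. Hoeffding's lemma therefore gives a constant $C_1$ such that, for all $\theta>0$,
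$$\mathbb E\exp\big(\pm\theta(M^\beta-\hat M)-C_1\theta^2(U^\beta+1)\big)\le1.$$

Take $\theta=1/(C_1\beta_1)$. Let $Z_0$ be the maximum of zero and these $3H$ exponents, as $\beta$ ranges over the grid. Then $\mathbb EZ_0\le\log(3H+1)$. On the grid,
$$0\le U^\beta\le Y^\beta/2+Z_0,\qquad |M^\beta-\hat M|\le(U^\beta+1)/\beta_1+Z_0/\theta.$$
By Lipschitz continuity, with $Z=C(Z_0+1)$ we get, for all $\beta\in B$,
$$Y^\beta\ge-Z,\qquad |M^\beta-\hat M|\le\frac{(Y^\beta)^+}{2\beta_1}+Z.$$

Let $Y=\min_{\beta\in B}Y^\beta$. Minimising (4) over $\beta$ gives
$$\frac{Y^+}{2\beta_1}-CZ\le F(\ell)-G+\hat M\le CY^++CZ.$$
Also $|\log(dP^\pi/d\bar P)-Y|\le\log H+C$ and $Y\ge-Z$. Hence $|\mathbb EY^+-D(\pi)|\le C\log H$, and taking expectations proves (6).

Azuma's inequality and a union bound over the grid bound the first term of (7). The second follows from $F(\ell)-G\ge-Z/\beta_0-\sup_\beta|M^\beta|-C$. ∎

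### A.3 Reaching the Frontier

The realised effort of an MCE policy typically fluctuates by $\sqrt H$. We use feedback to keep it below a hard cap.

**Lemma 14.** *For every $x\in\mathbb R$ there is a policy $\sigma_x$ such that:*

1. *$\sigma_x=\pi_0$ if $x<\log H$, and $\ell^{\sigma_x}\le x$ on every possible trajectory otherwise;*
2. *$J(\sigma_x)\ge F(x)-C(\log H+\mathrm{dist}(x,I))$;*
3. *$\mathbb E^{\sigma_x}|G-F(x)|\le C\sqrt{H\log H}$ if $x\in I$.*

*Proof.* Put $\beta=\beta(x)$, $K_t=\sum_{i<t}\kappa(\beta w_i)$ and $\kappa_0=\kappa(\beta_0\underline w)$. Fix $\epsilon_0\in(0,\kappa_0/2]$ with $\kappa(\beta_1)+\epsilon_0\le\kappa(2\beta_1)$. Let $y_b$ be as in (3), for $g_b=\lambda_b$.

For $1\le H'\le H$, define a policy $\sigma$ as follows. Start with $u_0=0$. Let $T$ be the first $t$ such that $|u_t|>\epsilon_0$ or $t=H'-1$. For $t<T$, follow $\pi_{b_t}$, where $b_t>0$ and
$$\kappa(b_t)=\kappa(\beta w_t)-u_t,\qquad u_{t+1}=u_t+\frac{y_{b_t}(X_t)}{H'-t-1}.$$
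From time $T$ onwards, follow $\pi_0$.

The values $b_t$ lie in a fixed compact subset of $(0,\infty)$. They satisfy $|b_t-\beta w_t|\le C|u_t|$, and their total variation is at most $C\log H$. By induction,
$$\sum_{i<t}\big(y_{b_i}(X_i)-u_i\big)=(H'-t)u_t\qquad(t\le T).$$
So (3) gives $\ell^\sigma=K_T+(H'-T)u_T+O(\log H)$. The last update shows that $(H'-T)|u_T|\le(H'-T)\epsilon_0+C$. Since $K_{H'}-K_T\ge(H'-T)\kappa_0$, there is a constant $C_2\ge1$ with
$$K(\beta)-C(H-T+\log H)\le\ell^\sigma\le K_{H'}+C_2\log H.\tag{8}$$

The stopped process $u$ is a martingale, and $\mathbb Eu_{t\wedge T}^2\le C/(H'-t)$ for $t<H'$. Chebyshev's inequality gives $\mathbb P(T\le t)\le C/(H'-t)$, so $\mathbb E(H'-T)\le C\log H$. By the chain rule,
$$\mathrm{KL}(P^\sigma\|P^\beta)\le C\,\mathbb E\sum_{t<T}u_t^2+C\,\mathbb E(H-T)\le C(\log H+H-H').$$
Together with (5) and (8), this yields
$$J(\sigma)\ge\Gamma'(\beta)-C(\log H+H-H').\tag{9}$$

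Let $\sigma_x$ be this policy for the largest $H'$ with $K_{H'}+C_2\log H\le x$. If there is none, set $\sigma_x=\pi_0$ and $H'=0$, in which case (9) is trivial. Claim 1 follows from (8).

Maximality gives $H-H'\le C(\log H+|x-K(\beta)|)$. We also have $|x-K(\beta)|=\mathrm{dist}(x,I)$ and $F(x)=\Gamma'(\beta)+(x-K(\beta))/\beta$. This proves Claim 2.

For Claim 3, $F$ is increasing, so Claim 1 and (7) bound $\mathbb E(G-F(x))^+$. Claim 2 then bounds the negative part. ∎

**Lemma 15.** *Let $(\sigma_x)$ be any family satisfying Claim 1 of Lemma 14. For every $\pi$ there is a $\sigma\preceq\pi$ whose law is within $1/H$, in total variation, of the mixture $\mathbb E^\pi[P^{\sigma_\ell}]$.*

*Proof.* Write $L=L^\pi$, $E=\{L\ge H\}$, and $a=\mathbb E_0[L\mid E^c]$. Since $\mathbb E_0L=1$, we have $a\le1$. If $a=1$, then $P_0(E)=0$, and $\sigma=\pi_0$ works by Jensen's inequality.

Otherwise, put $L_1=(L-a)\mathbf 1_E/(1-a)$. This is a probability density, and $L_1\ge L$ on $E$. Let $\sigma$ follow $\pi_0$ with probability $a$. With the remaining probability, it draws an imaginary trajectory $\zeta$ from $L_1P_0$ and follows $\sigma_{\ell(\zeta)}$. Its law arises from the stated mixture by moving mass $aP_0(E)\le1/H$ to the default.

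Let $f$ be convex, and put $g(y)=f(a+(1-a)y)-f(a)$. Then $g$ is convex with $g(0)=0$, so $g(y)/y$ is non-decreasing. Any density $L'\le y$ therefore satisfies $\mathbb E_0g(L')\le g(y)/y$. By convexity,
$$\mathbb E_0f(L^\sigma)-f(a)\le\mathbb E_0\Big[\mathbf 1_EL_1\frac{g(L)}L\Big]\le\mathbb E_0g(L_1)=\mathbb E_0\big[\mathbf 1_E(f(L)-f(a))\big].$$
Jensen's inequality on $E^c$ bounds the last term by $\mathbb E_0f(L)-f(a)$. Hence $\sigma\preceq\pi$. ∎

### A.4 Undominated Demonstrators

**Proof of Theorem 8.** Lemmas 14 and 15, with $|G|\le CH$, give a policy $\sigma\preceq\pi$ such that
$$J(\sigma)\ge\mathbb E^\pi F(\ell)-C(\log H+\Xi(\pi)).$$
Thus $W\ge\Delta-C(\log H+\Xi)$, and (6) gives the lower bound.

For the upper bound, let $f(y)=yF(\log y)$ and $f(0)=0$. We have $f'(e^x)=F(x)+1/\beta(x)$. This is Lipschitz in $x$, with derivative at least $1/\beta_1-C/H>0$ almost everywhere. So $f$ is convex, and every $\sigma\preceq\pi$ satisfies $\mathbb E^\sigma F(\ell^\sigma)\le\mathbb E^\pi F(\ell^\pi)$. Therefore
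$$J(\sigma)-J(\pi)\le\Delta(\pi)-\Delta(\sigma)\le CD(\pi)+C\log H,$$
by two applications of (6). ∎

**Proof of Proposition 3.** The first case follows directly from monotonicity of the cost.

In the second case, let $E=\{G>u\}$. Choose $a$ such that $L^\pi\ge a$ on $E$ and $L^\pi\le a$ elsewhere. For $\sigma\preceq\pi$,
$$P^\sigma(E)\le aP_0(E)+\mathbb E_0(L^\sigma-a)^+\le aP_0(E)+\mathbb E_0(L^\pi-a)^+=P^\pi(E).$$
This holds for all $u$, so $\mathcal V(\sigma)\le\mathcal V(\pi)$. ∎

**Proof of Proposition 10.** By (6), it suffices to show that $\Delta(\pi)\le C\log H$.

*Case 1.* The slope of $F$ is $1/\beta_0$ to the left of $I$ and $1/\beta_1$ to its right. Hence $\sup_{\mathbb R}(F-\psi)=\sup_I(F-\psi)$. Comparing $\pi$ with $\sigma_x$ for $x\in I$ gives
$$J(\pi)-\mathbb E\psi(\ell)\ge\sup_I(F-\psi)-C\log H\ge\mathbb EF(\ell)-\mathbb E\psi(\ell)-C\log H.$$

*Case 2.* For every policy, $\mathbb E\ell\le D_\alpha\le\max\ell$. Comparison with $\sigma_{K(\beta)}$ gives $J(\pi)-\mathbb E\ell/\beta\ge\Gamma(\beta)/\beta-C\log H$. Now use $F(\ell)\le(\ell+\Gamma(\beta))/\beta$.

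*Case 3.* Put $x=\log N-2\log H$ and $u=J(\sigma_x)-1$. Lemma 14 gives $u\ge F(\log N)-C\log H$. Since $|G|\le CH$, we have $P^{\sigma_x}(G\ge u)\ge c/H$. The cap on $\sigma_x$ then gives $P_0(G\ge u)\ge cH/N$. The best of $N$ samples falls below $u$ with probability at most $e^{-cH}$, so $J(\pi)\ge u-1$. Finally, $L^\pi\le N$, so $\mathbb EF(\ell)\le F(\log N)$. ∎

### A.5 Error Rates

**Lemma 16.** *For each learner, every $\beta\in B$ and every $\gamma\in(0,1]$,*
$$\mathbb E_{P^\beta}\exp\big(cH\,d_\gamma(\hat R,R)^2\big)\le C\exp\big(CH(1-\gamma)^2\big).$$

*Proof.* Let $b_j=\beta w_{jm}$, and let $\delta_j$ be the decrease of $w$ within block $j$. Let $\hat\omega_j$ be the empirical state-action distribution of that block. In this proof we identify $\omega_b$ with its state-action marginal. By (3),
$$\hat\omega_j=\omega_{b_j}+e_j/m+O(\delta_j+1/m),$$
where $e_j$ is a sum of $m$ bounded vector martingale differences. For each learner, the average of $\delta_j+1/m$ is $O(H^{-1/2})$.

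As a function of the frequency vectors, $\Psi$ is bounded, and smooth where all entries are positive. The relevant $\omega_b$ form a compact subset of that region. The first-order expansion of $\Psi$ at these points therefore has a uniformly quadratic remainder on the whole simplex, or product of simplices. Hence
$$\hat R=R^\circ+V+O\big(H^{-1/2}+Q/H\big),\qquad Q=\frac1m\sum_j\|e_j\|^2.$$
Here $R^\circ$ is the output when each $\hat\pi_j$ is replaced by $\pi_{b_j}$. The linear term $V$ has deterministic coefficients, so it is a sum of at most $H$ martingale differences of size $O(1/H)$.

By (2), $\mathrm{pr}_1R^\circ=\theta\,\mathrm{pr}_1R$ with $c\le\theta\le C$. For the first two learners, this uses $b_j\ge\beta_0\underline w$. For the contrast learner, the default cancels from the log ratio, and impatience gives $b_j-b_{n-1-j}\ge\beta_0\underline w$ for $j<n/4$.

Next, $\mathcal T_\gamma$ is the image of the linear map
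$$(k,\Phi,z)\mapsto k+\gamma\Phi(s')-\Phi(s)+z,$$
where $\Phi(s_*)=0$ and $z$ has conditional mean zero. Irreducibility makes this map injective at $\gamma=1$. Thus $\|\mathrm{pr}_\gamma-\mathrm{pr}_1\|\le C(1-\gamma)$.

For $u\ne0$, the normalisations of $u$ and $u'$ are at distance at most $2\|u-u'\|/\|u\|$. Since $\hat R$ is bounded and $d_\gamma\le1$, we obtain
$$d_\gamma(\hat R,R)\le C\min\big\{1,\ \|V\|+H^{-1/2}+Q/H+(1-\gamma)\big\}.$$

Azuma's inequality gives $\mathbb Ee^{cH\|V\|^2}\le2$. It also gives $\mathbb E[e^{c\|e_j\|^2/m}\mid\text{past}]\le2$, so $\mathbb Ee^{cQ}\le2^n$. Thus $Q'=(Q-n\log2/c)^+$ satisfies $\mathbb Ee^{cQ'}\le2$. Using $n\le\sqrt H$ and $\min(1,y)^2\le y$,
$$H\,d_\gamma(\hat R,R)^2\le C\big(H\|V\|^2+Q'+1+H(1-\gamma)^2\big).$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Proof of Theorem 9.** Lemma 16 also holds under $\bar P$, by averaging. Apply the variational inequality
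$$\mathbb E^\pi Z\le\mathrm{KL}(P^\pi\|\bar P)+\log\mathbb E_{\bar P}e^Z$$
to $Z=cH\,d_\gamma(\hat R,R)^2$. This gives the first bound, and Theorem 8 gives the second. ∎

**Proof of Proposition 11.** Let $R^\dagger$ be a unit reward orthogonal to $\mathcal T_1$ and to $R$. Put $R'=R+tR^\dagger$, for small $t>0$. Then $d_1(R,R')\ge ct$.

Let $\beta$ be the midpoint of $B$, let $\pi$ be the policy with law $P^\beta$, and let $P'$ be the corresponding MCE law for $R'$. Joint smoothness gives $\mathrm{KL}(P^\pi\|P')\le Ct^2H$.

If $\sigma\preceq\pi$, then $\mathbb E^\sigma\ell^\sigma\le\mathbb E^\pi\ell^\pi$, since $y\log y$ is convex. Applying (5) to $\sigma$ and $\pi$ shows that $\pi$ has waste at most $C$ under $R$, and at most $C(1+t^2H)$ under $R'$.

For small $t$, the point $K(\beta)$ lies at depth at least $cH$ in the intervals $I$ of both rewards. By (3) and Azuma's inequality, $\Xi\le C$ under both. Taking $t=c\sqrt{\eta/H}$ proves the first claim.

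For $t=c/\sqrt H$, Pinsker's inequality shows that $P^\pi$ and $P'$ have total variation distance at most $1/2$. Every output is at distance at least $d_1(R,R')/2$ from one of the two rewards. This proves the second claim. ∎

### A.6 Universality

**Proof of Theorem 5.** Assume $\epsilon<1$. Take $B=[\delta,1/\delta]$ and $\eta=\delta$, with $\delta$ to be chosen. Below, $C_0\ge1$ denotes constants independent of $\delta$. The terms $o(H)$ are for fixed $\delta$, and are uniform in $w$ and $\pi$.

*Step 1: the ends of the frontier.* On $[0,1]$ we have $\Gamma''\le C_0H$, so $K(\delta)\le C_0\delta^2H$. Geometric mixing of the default chain gives $|J(\pi_0)-\Gamma'(0)|\le C_0$ and $\mathbb E_0|G-J(\pi_0)|=o(H)$. Every policy satisfies $\ell\le C_0H$, and $\Gamma(\beta)\le\beta\Gamma'(\beta)$. With (5), these facts give
$$|\Gamma'(\beta)-J(\pi_0)|\le C_0(\beta H+1)\quad(0\le\beta\le1),\qquad J^\star\le\Gamma'(\beta)+\frac{C_0H}{\beta}+o(H)\quad(\beta\in B).\tag{10}$$

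Put $\tilde F(x)=\Gamma'(\beta(x))$. This equals $F$ on $I$ and is bounded in absolute value by $H\|R\|_\infty$. Above $I$, we have $|F(\ell)-\tilde F(\ell)|\le\delta\ell$. Below $I$, the difference is at most $(K(\delta)+\ell^-)/\delta$. Since $\mathbb E\ell^-\le\mathbb Ee^{-\ell}\le1$,
$$\mathbb E|F(\ell)-\tilde F(\ell)|\le C_0\delta H+o(H).\tag{11}$$

*Step 2: the demonstration is near the frontier.* Let $\sigma'_x=\pi_0$ for $x<\min I$, and $\sigma'_x=\sigma_{\min(x,\max I)}$ otherwise. By Step 1 and Lemma 14,
$$\mathbb E^{\sigma'_x}|G-\tilde F(x)|\le C_0\delta H+o(H)\qquad\text{for all }x.$$
Apply Lemma 15 to this family to obtain $\sigma\preceq\pi$.

Let $X=G/H$ and $X'=\tilde F(\ell)/H$ under $P^\pi$, and let $X''=G/H$ under $P^\sigma$. For large $H$, with $t=C_0\delta$,
$$\mathbb E(X-X')^+\le t,\qquad \mathsf W_1(X',X'')\le t,\qquad \mathcal V(X)\ge\mathcal V(X'')-t.$$
Here $\mathsf W_1$ is the Wasserstein distance between the laws. The first inequality follows from (7) and (11), the second from the construction, and the third because $\pi$ is $\delta$-undominated.

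These inequalities force $\mathbb E|X-X'|\to0$ uniformly as $t\to0$. If not, compactness would give a limit in law with $X\le X'$ almost surely, $\mathbb E|X-X'|>0$, and $\mathcal V(X)\ge\mathcal V(X')$. This contradicts strict monotonicity.

Combining this with (7) and (11), there is an $r=r(\delta)>0$, tending to zero with $\delta$, such that for large $H$,
$$\mathbb E\Big[|G-\tilde F(\ell)|+|G-F(\ell)|+\sup_{\beta\in B}|M^\beta|\Big]\le r^2H.$$
Let $\beta^*=\beta(\ell)$. By Markov's inequality and (4), outside an event of probability at most $r$,
$$|G-\Gamma'(\beta^*)|\le rH,\qquad Y^{\beta^*}\le2\beta^*rH.\tag{12}$$

*Step 3: change of measure.* Suppose $r\le\epsilon/3$. Let $E$ be the event that (12) holds and $J(\pi_0)+\epsilon H\le G\le J^\star-\epsilon H$. For large $H$, (10) implies that on $E$,
$$\beta^*\in B_\epsilon=[\epsilon/(2C_0),\ 2C_0/\epsilon].$$
This interval does not depend on $\delta$. Let $\bar P_\epsilon$ be the mixture of Definition 7 for $B_\epsilon$. By (12) and Lipschitz continuity in $\beta$, every trajectory $\xi\in E$ satisfies
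$$P^\pi(\xi)\le C_\epsilon H\,e^{4C_0rH/\epsilon}\,\bar P_\epsilon(\xi).$$
Apply Lemma 16 for $B_\epsilon$ and Markov's inequality. Since $1-\gamma\le\delta$,
$$P^\pi\big(E\cap\{d_\gamma(\hat R,R)>\epsilon\}\big)\le C_\epsilon H\exp\Big(H\big(4C_0r/\epsilon+C_\epsilon\delta^2-c_\epsilon\big)\Big),$$
where $c_\epsilon,C_\epsilon>0$ do not depend on $\delta$. Choose $\delta$ so that the exponent is negative and $r\le\epsilon/3$. For large $H$, the right-hand side is at most $\epsilon/3$. Adding the probability that (12) fails proves the theorem. ∎

**Proof of Corollary 6.** The enlarged environment is deterministic, and its default has the same chain on states. The reward remains non-trivial there. Any law on its possible trajectories is the law of a policy, and this policy is $0$-undominated by Proposition 3. In a deterministic environment, an $S'$-redistribution term vanishes on every possible transition. Theorem 5 therefore gives the claim. ∎
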